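# Generalized Dual Decomposition with Sublinearly Many Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized dual decomposition (GDD) uses nonlinear regularizers to close the duality gap of two-stage stochastic mixed-integer programs. With $d$ first-stage variables, the known construction of size independent of the number of scenarios needs order $\epsilon^{-d}$ multipliers per scenario to reach gap $\epsilon$, and it assumes complete continuous recourse. For mixed-integer linear recourse with fixed technology, we reduce this number to $O(\epsilon^{-d/(d+1)})$ and prove that no choice of basis functions does better. Without complete continuous recourse, the optimal order is $\epsilon^{-1}$ up to logarithms. Our regularizers use overlapping cells. Any single partition, and hence any first-stage branch-and-bound tree with dual decomposition bounds, needs order $\epsilon^{-d/2}$ and $\epsilon^{-d}$ cells in the two cases. We also give a GDD algorithm that stops after $O(1/\epsilon)$ iterations, and extensions to random technology and mixed-integer convex recourse.

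**Key words:** stochastic integer programming, dual decomposition, strong duality

## 1. Introduction

This paper concerns the two-stage stochastic program
$$
v^*:=\min_{x\in X}\ \sum_{i=1}^N f_i(x),\qquad f_i(x):=c_i^\top x+Q_i(x), \tag{SP}
$$
where $X\subseteq[0,D]^d$ is compact and may carry integrality restrictions. The recourse cost of scenario $i$ is
$$
Q_i(x):=\min_{y\in Y_i}\varphi_i(x,y),\qquad 
\varphi_i(x,y):=\gamma_i(y)+\min_{z\ge 0}\{q_i^\top z:\ T_ix+W_iz=\xi_i(y)\}. \tag{1}
$$
Here $Y_i$ is a finite set of $m_i$ integer vectors, the maps $\gamma_i$ and $\xi_i$ are arbitrary, and all costs include the scenario probability. We assume that (SP) is feasible and that the linear programs in (1) have feasible duals.

The recourse costs are nonconvex and often discontinuous, and $N$ is large. Primal decomposition methods bound these costs from below by cuts, such as reverse norm cuts (Ahmed et al. 2022), scaled cuts (van der Laan and Romeijnders 2024), and ReLU cuts (Deng and Xie 2024). For general Lipschitz recourse, Zhang and Sun (2022) obtained worst-case iteration counts of order $\epsilon^{-d}$. For pure integer states, Ligthart (2026) and Qu et al. (2026) exploit periodicity. Finite algorithms that allow continuous first-stage variables include those of Ahmed et al. (2004) and Hassanzadeh and Ralphs (2014).

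Dual decomposition (DD) gives each scenario a copy of $x$ and prices their disagreement linearly. Carøe and Schultz (1999) close the resulting gap by branching. For binary $x$, Cifuentes et al. (2024) close it by dualizing exponentially many nonlinear consistency constraints. Angulo and Dey (2026) generate such constraints dynamically and prove exponential separations between several families of them.

Zhang and Jiang (2026) introduced GDD for mixed-integer $x$. Their Theorem 1 proves strong duality when the linear prices are replaced by arbitrary functions, called regularizers, that sum to zero. Their optimal regularizers, however, put all $N$ scenarios into every subproblem. Under complete continuous recourse (CCR), they approximate these regularizers by piecewise constant functions, using order $\epsilon^{-d}$ cells for gap $\epsilon$ (proof of their Proposition 5). They also prove asymptotic convergence of an iterative algorithm (their Theorems 2–4).

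We strengthen this duality theorem by determining how many basis functions, that is, multipliers per scenario, the regularizers need. Our contributions are the following.

1. For fixed technology, we attain gap $\epsilon$ with $O(\epsilon^{-d/(d+1)})$ multipliers under CCR and with $\tilde O(\epsilon^{-1})$ multipliers without CCR. Neither bound grows with $N$ (Theorem 1).
2. We prove lower bounds for arbitrary basis functions. They match the first rate up to a constant and the second up to logarithms (Theorem 2).
3. We give a finite GDD algorithm whose regularizers have these sizes in every iteration (Theorem 3).
4. We obtain bounds independent of $N$ for random technology, where the exponent must grow with $d$, and for convex recourse (Theorems 4 and 5).

The table lists the worst-case orders when the complexity of each single scenario is fixed. The CCR column also fixes the Lipschitz constants and $D$. The other column fixes the range of the recourse costs.

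| Regularizers | With CCR | Without CCR |
|---|---|---|
| Piecewise constant (Zhang and Jiang 2026) | $O(\epsilon^{-d})$ | no guarantee |
| Piecewise affine on one partition (Proposition 3, Theorem 4) | $\Theta(\epsilon^{-d/2})$ | $\Theta(\epsilon^{-d})$ |
| Arbitrary, fixed technology (Theorems 1 and 2) | $\Theta(\epsilon^{-d/(d+1)})$ | $\tilde\Theta(\epsilon^{-1})$ |

These bounds count multipliers, not running time. Their constants depend on $d$, on the technology, and on the complexity of a single scenario, which can be exponentially large. Theorem 2 shows that the last dependence is unavoidable.

Our proofs borrow several ideas. The first upper bound combines the adaptive dyadic subdivision of Birman and Solomyak (1967) with an induction on the rank of a scenario's local breakpoints. The second uses multilevel range trees (Bentley 1980), together with the observation of Ahmed et al. (2004) that fixed technology aligns the discontinuities of different scenarios. The lower bounds use sign-pattern counting in the manner of Warren (1968) and a spectral estimate in the spirit of Forster (2002). The extensions rest on the cutting lemma and the fractional Helly theorem.

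Section 2 states the main results, Section 3 the algorithm, and Section 4 the extensions. Section 5 concludes. The Appendix contains the proofs.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbb 1(\cdot)$ for an indicator, $\|\cdot\|$ for the Euclidean norm, and $P_E$ for orthogonal projection onto a subspace $E$. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors. Let $\mathcal H$ be a finite set of hyperplanes. A *face* of $\mathcal H$ is a maximal nonempty set of points that have the same sign ($+$, $0$ or $-$) with respect to each hyperplane. A *basis* of $\mathcal H$ is a maximal subset with linearly independent normals. The empty set has one basis.

## 2. A Finite-Dimensional GDD Formulation

For regularizers $g_i:X\to\mathbb R$ with $\sum_i g_i=0$, the GDD bound is
$$
v(g):=\sum_{i=1}^N\inf_{x\in X}\{f_i(x)+g_i(x)\}\ \le\ v^*.
$$
Restricting the $g_i$ to the span of $\psi_1,\dots,\psi_K$ amounts to dualizing the constraints $\psi_l(x^i)=\psi_l(x)$ on the scenario copies $x^i$. We therefore study
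$$
K(\epsilon):=\min\Big\{\dim\operatorname{span}(g_1,\dots,g_N):\ \sum_i g_i=0,\ \ v(g)\ge v^*-\epsilon\Big\}.
$$
In these terms, Zhang and Jiang prove $K(0)\le N-1$ and, under CCR, $K(\epsilon)=O(\epsilon^{-d})$.

From now on we replace $Q_i$ by $\min\{U_i,Q_i\}$ for a finite $U_i$, and put $R_i:=U_i-\min_XQ_i$. If $Q_i$ is finite on $X$, we take $U_i=\sup_XQ_i$, which changes nothing. Otherwise we take $U_i$ so large that $v^*$ and the $\epsilon$-optimal solutions are unchanged. Truncation only lowers $f_i$, so a bound proved for the truncated model holds for the original one.

Good regularizers correspond to good minorants.

**Proposition 1 (Regularizers and Minorants).**

(i) *If $h_i\le f_i$ and $\sum_ih_i\ge v^*-\epsilon$ on $X$, then the functions $g_i:=\frac1N\sum_jh_j-h_i$ sum to zero and satisfy $v(g)\ge v^*-\epsilon$.*

(ii) *Some space of dimension at most $K(\epsilon)+1$ contains the constants and functions $h_i\le f_i$ such that $\sum_i(f_i-h_i)(x)\le\epsilon$ at every optimal solution $x$ of (SP).*

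A common partition of $X$ can be a wasteful way to build minorants.

**Example 1 (Separable Scenarios).** Let $X=[0,1]^d$, $\delta=1/(2n)$, $z_a=(2a-1)\delta$ and $N=dn$. For $j\in[d]$ and $a\in[n]$, let
$$
f_{j,a}(x)=\tfrac1N\min\{0,\ |x_j-z_a|-\delta\}.
$$
Each scenario is affine on each of at most four slabs. Thus $O(dn)$ overlapping slabs support exact regularizers, although their common refinement has order $n^d$ cells. $\square$

Our main theorem obtains a saving of this kind without separability. It uses the following notions.

**Assumption 1 (Fixed Technology).** $(T_i,W_i,q_i)=(T,W,p_iq)$ with $p_i>0$ for all $i$.

The right-hand sides, the first-stage costs, and all data of the integer recourse variables may still be random. For pure integer recourse, $z$ consists of slack variables and the assumption only says that $T$ is deterministic. This includes the DCAP model in the experiments of Zhang and Jiang, whose recourse costs are discontinuous.

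**Assumption 2 (CCR).** $\varphi_i(x,y)<\infty$ for all $i$, $x\in X$ and $y\in Y_i$.

**Definition 1 (Description).** A finite set $\mathcal H_i$ of hyperplanes *describes* scenario $i$ if $Q_i$ extends from $X$ to a function on $\mathbb R^d$ that is affine on each face of $\mathcal H_i$. The description is *$L_i$-Lipschitz* if this extension can be chosen $L_i$-Lipschitz. We write $H_i:=|\mathcal H_i|$, and $b_i\le\max\{1,H_i^d\}$ for the number of bases of $\mathcal H_i$.

**Proposition 2 (Structure of the Recourse).** *Every scenario has a description with $H_i=O(m_i^2)$, where the constant depends only on the size of $W_i$. Under Assumption 1, all normals can be taken from a finite set $A$ determined by $(T,W,q)$. Under Assumption 2, the description is Lipschitz. Under both, $L_i=p_iL$ for a constant $L$ determined by $(T,W,q)$.*

For $\epsilon>0$, define
$$
\Lambda_L:=1+\frac{D\sum_ib_iL_i}{\epsilon},\qquad \Lambda_R:=2+\frac{\sum_ib_iR_i}{\epsilon}.
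$$
Since $L_i$ and $R_i$ include the scenario probability, both sums are expectations of single-scenario quantities. They do not grow with $N$.

**Theorem 1 (Duality with Few Multipliers).** *Suppose that the scenarios have descriptions whose normals lie in a common set $A$ of $k\ge1$ nonzero vectors, as they do under Assumption 1. There is a constant $C$, depending only on $d$ and $A$, such that the following hold for all $\epsilon>0$.*

(i) *If the descriptions are $L_i$-Lipschitz, then $K(\epsilon)\le C\,\Lambda_L^{\,d/(d+1)}$.*

(ii) *In general, $K(\epsilon)\le C\,\Lambda_R(\log\Lambda_R)^{2k-2}$.*

*More precisely, there are minorants $h_i\le f_i$ with $\sum_i(f_i-h_i)\le\epsilon$ on $X$ in the span of that many functions of the form $\mathbb 1(x\in Z)$ and $x_j\mathbb 1(x\in Z)$. Each cell $Z$ is defined by at most $d(d+1)$ strict or weak linear inequalities in case (i), and by at most $2k$ in case (ii).*

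Each scenario receives its own partition, with cells drawn from one shared dictionary. The idea behind (i) is as follows. If the hyperplanes of a scenario that meet a cube have normals of rank below $d$, then on that cube the scenario poses a problem of lower dimension. If they have rank $d$, then a vertex of the scenario lies nearby, and this happens in few cubes of each size.

No other basis improves on these rates, apart from the logarithms in (ii).

**Theorem 2 (Optimality).** *For each $d$, there is a fixed technology with the following property. For all positive integers $M$ and $n$, some instance on $X=[0,1]^d$ with this technology satisfies CCR and has descriptions with normals in a fixed finite set and*
$$
b_i\le C_dM^d,\qquad \sum_iL_i\le1,\qquad \sum_iR_i\le\delta:=\frac1{2Mn},
$$
*while $K(\epsilon)\ge (Mn)^d/16-1$ for $\epsilon=\delta/(16n^d)$.*

In these instances, $\Lambda_L^{d/(d+1)}$ and $\Lambda_R$ are both $O((Mn)^d)$. Taking $M=1$ shows that the exponents of $\epsilon$ in Theorem 1 are optimal. General $M$ shows the same for the dependence on $b_i$. Taking $n=1$ shows that Lipschitz continuity alone cannot improve the rate $\epsilon^{-d}$.

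Overlapping cells are essential.

**Proposition 3 (Lower Bound for Partitions).** *In Example 1, let $\epsilon=1/(4dn^2)$. Suppose that $X$ is covered by $P$ sets of arbitrary shape, and that on each set some linear regularizers certify the bound $v^*-\epsilon$. Then $P\ge(n/(d+1))^d$.*

Here $b_i=3$, $\Lambda_L=\Theta(n^2)$ and $\Lambda_R=\Theta(n)$. Hence $P=\Omega(\Lambda_L^{d/2})$ and $P=\Omega(\Lambda_R^d)$. The proposition applies to all regularizers that are piecewise affine on a common partition, including the Voronoi regularizers of Zhang and Jiang. It also applies to the leaves of any tree that branches on $x$ and uses DD bounds.

## 3. A Finite GDD Algorithm

Theorem 1 starts from complete descriptions. The following algorithm generates the integer recourse vectors only when needed, as in column generation (Lulli and Sen 2004, Kothari et al. 2026). For $\hat Y_i\subseteq Y_i$, let
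$$
\hat f_i(x):=c_i^\top x+\min\Big\{U_i,\ \min_{y\in\hat Y_i}\varphi_i(x,y)\Big\}.
$$

**Algorithm 1.** Given $\epsilon\ge0$, set $\hat Y_i=\emptyset$ for all $i$ and repeat the following steps.

1. Construct $h_i\le\hat f_i$ with $\sum_i(\hat f_i-h_i)\le\epsilon/4$ on $X$, taking $h_i=\hat f_i$ if $\epsilon=0$. Set $g_i=\frac1N\sum_jh_j-h_i$.
2. Compute $\theta=\inf_X\sum_ih_i$ and a point $\hat x\in X$ with $\sum_ih_i(\hat x)\le\theta+\epsilon/4$. Set $ub=\sum_if_i(\hat x)$.
3. In parallel, compute $v_i=\inf_X(f_i+g_i)$. Set $lb=\sum_iv_i$.
4. If $ub-lb\le\epsilon$, return $\hat x$ and $g$.
5. For each $i$ with $v_i<\theta/N$, add to $\hat Y_i$ a vector $y$ such that $\inf_{x\in X}\{c_i^\top x+\varphi_i(x,y)+g_i(x)\}=v_i$.

Step 2 involves no recourse variables apart from the evaluation of $\hat x$. Each problem in Step 3 involves those of one scenario. With the cells of Theorem 1, these are mixed-integer linear problems in which some inequalities may be strict.

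**Theorem 3 (Finite Convergence).** *Algorithm 1 returns an $\epsilon$-optimal solution and regularizers with $v(g)\ge v^*-\epsilon$ after at most*
$$
1+\min\Big\{\sum_im_i,\ \frac2\epsilon\sum_im_iR_i\Big\}
$$
*iterations. For $\epsilon=0$, the first bound applies and the output is exact. This requires neither Assumption 1 nor Assumption 2. Under Assumption 1 and for $\epsilon>0$, the regularizers of every iteration can be chosen to satisfy the size bounds of Theorem 1 for the descriptions of Proposition 2.*

For fixed technology and $\epsilon>0$, therefore, neither the number of iterations nor the size of a subproblem grows with $N$.

## 4. Extensions

### 4.1. Random Technology

Without Assumption 1, there are still bounds independent of $N$, and CCR is still unnecessary. Under CCR, we halve the exponent of Zhang and Jiang.

**Theorem 4 (Random Technology).**

(i) *For arbitrary descriptions,*
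$$
K(\epsilon)\le C_d\Big(1+\frac1\epsilon\sum_iH_iR_i\Big)^d.
$$
*For Lipschitz descriptions,*
$$
K(\epsilon)\le C_d\Big(1+\frac D\epsilon\sum_iH_iL_i\Big)^{d/2}.
$$
*Both bounds are attained by regularizers that are piecewise affine on one partition.*

(ii) *For every $n$, some CCR instance on $[0,1]^d$ has $H_i\le3$, $\sum_iR_i\le1$ and $\sum_iL_i\le6\sqrt d\,n$, while $K(\epsilon)\ge n^{d/2}/10-1$ for $\epsilon=1/(48dn+8)$.*

By Proposition 3, the exponents in (i) are optimal for partitions. By (ii), no basis can lower them below $d/2$ and $d/4$, respectively. In particular, Theorem 1 fails for large $d$ if the normals are unrestricted.

### 4.2. Mixed-Integer Convex Recourse

Independence of $N$ does not require polyhedral structure.

**Theorem 5 (Convex Recourse).** *Let $X$ be compact and convex. Let $f_i(x)=\min\{U_i,\min_{y\in Y_i}\varphi_i(x,y)\}$, where each $\varphi_i(\cdot,y):X\to\mathbb R\cup\{\infty\}$ is convex and lower semicontinuous, and put $R_i=U_i-\min_Xf_i$. Then piecewise constant regularizers give*
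$$
K(\epsilon)\le C_d\Big(1+\frac1\epsilon\sum_im_iR_i\Big)^{d(d+1)}.
$$

The bound involves no Lipschitz constant and does not depend on the size of the continuous recourse problem. For mixed-integer $X$, one applies it to each assignment of the integer variables.

## 5. Conclusion

For fixed technology, GDD needs $\Theta(\epsilon^{-d/(d+1)})$ multipliers per scenario under CCR and $\tilde\Theta(\epsilon^{-1})$ without it. For $d\ge2$, no single partition attains these rates, so nonlinear regularizers give provably smaller certificates than branching with linear ones. We leave open the exact logarithmic factor in Theorem 1(ii), the optimal exponents for arbitrary bases in Section 4, and the computational performance of Algorithm 1.

## Appendix A. Proofs

Throughout, $C$ denotes constants that depend only on $d$ and $A$ and may change from line to line. We use the following fact several times:

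> **(B)** If $\mathcal H'\subseteq\mathcal H$, then $\mathcal H'$ has at most $2^d$ times as many bases as $\mathcal H$. If their normals span the same space, then every basis of $\mathcal H'$ is a basis of $\mathcal H$.

Indeed, each basis of $\mathcal H'$ extends to a basis of $\mathcal H$, which has at most $2^d$ subsets.

### A.1. Proof of Proposition 1

For (i), note that $f_i+g_i\ge\frac1N\sum_jh_j\ge(v^*-\epsilon)/N$.

For (ii), take $g$ attaining $K(\epsilon)$ and set $h_i:=\inf_X(f_i+g_i)-g_i$. Then $h_i\le f_i$, and $\sum_ih_i$ is the constant $v(g)\ge v^*-\epsilon$. $\square$

### A.2. Proof of Proposition 2

Write $\{\pi:W_i^\top\pi\le q_i\}=\operatorname{conv}\Pi_i+\operatorname{cone}\Gamma_i$, with finite sets whose cardinalities are bounded in terms of the size of $W_i$. By linear programming duality,
$$
\varphi_i(x,y)=\max_{\pi\in\Pi_i}\{\gamma_i(y)+\pi^\top(\xi_i(y)-T_ix)\} \tag{2}
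$$
if $\rho^\top(\xi_i(y)-T_ix)\le0$ for all $\rho\in\Gamma_i$. Otherwise $\varphi_i(x,y)=\infty$.

Consider the functions $\rho^\top(\xi_i(y)-T_ix)$, and all pairwise differences among the constant $U_i$ and the affine functions in (2) for $y\in Y_i$. Let $\mathcal H_i$ consist of the zero sets of those that are nonconstant. On a face of $\mathcal H_i$, all feasibility tests and comparisons have fixed outcomes, so $Q_i$ is affine there. Moreover, $H_i\le m_i|\Gamma_i|+(m_i|\Pi_i|+1)^2$.

Under Assumption 1, take $\Pi_i=p_i\Pi$ and $\Gamma_i=\Gamma$. Every normal is then a multiple of $T^\top\pi$, $T^\top(\pi-\pi')$ or $T^\top\rho$, with $\pi,\pi'\in\Pi$ and $\rho\in\Gamma$.

Under Assumption 2, formula (2) holds on all of $X$. Using it on $\mathbb R^d$ gives an extension with Lipschitz constant $\max_{\pi\in\Pi_i}\|T_i^\top\pi\|$. $\square$

### A.3. Proof of Theorem 1(i)

Identify $Q_i$ with its Lipschitz extension. For a nonempty convex set $Z$, let $\mathcal H_i(Z)$ be the set of hyperplanes in $\mathcal H_i$ that meet $Z$. Let $E_i(Z)$ be the span of their normals, and let $b_i(Z)\ge1$ be the number of bases of $\mathcal H_i(Z)$. Let $\mathcal E$ be the finite family of subspaces spanned by subsets of $A$.

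**Lemma 1.** *If $Z$ is nonempty, bounded and convex, and $E=E_i(Z)$, then some affine function $a$ satisfies $0\le Q_i-a\le L_i\operatorname{diam}(P_EZ)$ on $Z$.*

*Proof.* The set $Z$ lies in one open convex face $O$ of $\mathcal H_i\setminus\mathcal H_i(Z)$. Any two full-dimensional faces of $\mathcal H_i$ inside $O$ are joined by a segment that crosses one hyperplane at a time, and each crossed hyperplane belongs to $\mathcal H_i(Z)$. Since $Q_i$ is continuous, its gradient changes at a crossing by a multiple of the normal.

Hence all gradients on $O$ have the same component $\zeta$ orthogonal to $E$. The gradients of $\psi(x):=Q_i(x)-\zeta^\top x$ on $O$ thus lie in $E$ and have norm at most $L_i$. Integrating along generic segments and using continuity gives $|\psi(x)-\psi(x')|\le L_i\|P_E(x-x')\|$ on $O$. Take $a(x)=\zeta^\top x+\inf_Z\psi$. $\square$

**Lemma 2.** *Let $Z$ be nonempty, bounded and convex, and let $E\in\mathcal E$ have dimension $r$. Let $I$ be a set of scenarios with $E_i(Z)=E$ for all $i\in I$. Let $\Delta,w,\epsilon>0$ satisfy*
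$$
\operatorname{diam}(P_EZ)\le\Delta,\qquad \sum_{i\in I}L_ib_i(Z)\le w .
$$
*Then there is a dictionary of at most $C(1+w\Delta/\epsilon)^{r/(r+1)}$ cells, each the intersection of $Z$ with at most $r(r+1)$ open or closed halfspaces, with the following property. Each $i\in I$ has a partition of $Z$ into dictionary cells and a function $h_i\le Q_i$, affine on each of these cells, such that $\sum_{i\in I}(Q_i-h_i)\le\epsilon$ on $Z$.*

*Proof.* We use induction on $r$. If $r=0$, each $Q_i$ is affine on $Z$ by Lemma 1. Let $r\ge1$.

*Step 1: a potential on cubes.* Fix orthonormal coordinates in $E$ and a half-open cube $S_0\subset E$ of side $2\Delta$ that contains $P_EZ$. For a half-open dyadic subcube $S$, put $Z_S:=\{x\in Z:P_Ex\in S\}$. Discard the cubes with $Z_S=\emptyset$. Call $i\in I$ *active* at $S$ if $E_i(Z_S)=E$, and define
$$
\Psi(S):=\operatorname{side}(S)\sum_{i\text{ active at }S}L_ib_i(Z_S).
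$$
A scenario that is active at a child $S'$ of $S$ is active at $S$. By (B),
$$
\Psi(S')\le\Psi(S)/2. \tag{3}
$$

*Step 2: few cubes have large potential.* Fix $i\in I$ and a basis of $\mathcal H_i(Z)$. Its $r$ hyperplanes have exactly one common point $p$ in $E$. Suppose that all of them meet $Z_S$. Then each of their normals $a\in A$ satisfies
$$
|a^\top(u-p)|\le\|a\|\sqrt r\operatorname{side}(S)\qquad\text{for all }u\in S.
$$
These normals form a basis of $E$, and $A$ is finite, so $\|u-p\|\le C\operatorname{side}(S)$. Each basis is therefore counted in at most $C$ cubes of each level. It follows that the potentials at level $t$ sum to at most $C2^{-t}w\Delta$.

For $\lambda>0$, put $\sigma=2w\Delta/\lambda$. If $\sigma\le1$, no cube has $\Psi(S)>\lambda$, by (3). Otherwise the number of such cubes is at most $\sum_{t\ge0}\min\{2^{rt},C\sigma2^{-t}\}$. Splitting this sum at $2^t=\sigma^{1/(r+1)}$, we obtain in both cases
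$$
\#\{S:\Psi(S)>\lambda\}\le C(w\Delta/\lambda)^{r/(r+1)}. \tag{4}
$$

*Step 3: construction.* Let $\beta=1/r^2$, and let $\eta>0$ be chosen below. Call $S$ *heavy of class* $j\ge0$ if $2^j\eta<\Psi(S)\le2^{j+1}\eta$. By (3), the cube $S_0$ and the children of heavy cubes form a finite tree whose leaves have potential at most $\eta$.

For each leaf $S$, put $Z_S$ in the dictionary. On $Z_S$, give every scenario active at $S$ its affine minorant from Lemma 1. The total error of these scenarios is at most $\sqrt d\,\Psi(S)\le\sqrt d\,\eta$.

Next, take a heavy cube $S$ of class $j$, a child $S'$, and a proper subspace $E'\in\mathcal E$ of $E$. Consider the scenarios that are active at $S$ and have $E_i(Z_{S'})=E'$. Apply the induction hypothesis to them on $Z_{S'}$ with tolerance $2^{-\beta j}\eta$, and add the resulting cells to the dictionary. By (B), the product of their weight and $\operatorname{diam}(P_{E'}Z_{S'})$ is at most $2^d\sqrt d\,\Psi(S)\le C2^j\eta$. Since $\dim E'\le r-1$, this call creates at most
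$$
C\,2^{j(1+\beta)(r-1)/r} \tag{5}
$$
cells. Each is cut from $Z$ by at most $2r+(r-1)r=r(r+1)$ halfspaces.

*Step 4: error.* Fix $x\in Z$ and follow the cubes containing $P_Ex$ from the root to a leaf. Every scenario is active at the root. It either stays active at the leaf or is passed to exactly one recursive call, at the first cube where it is inactive. Thus the cells used by each scenario partition $Z$.

By (3), the heavy cubes on the path have distinct classes. The total error at $x$ is therefore at most
$$
\sqrt d\,\eta+|\mathcal E|\sum_{j\ge0}2^{-\beta j}\eta=:C_0\eta .
$$
Choose $\eta=\epsilon/C_0$.

*Step 5: size.* By (4) and (5), the number of cells, including those of the leaves, is at most
$$
1+C(w\Delta/\eta)^{r/(r+1)}\sum_{j\ge0}2^{\,j\left[(1+\beta)\frac{r-1}{r}-\frac r{r+1}\right]} .
$$
The series converges because $(1+r^{-2})(r^2-1)<r^2$. $\square$

To prove the theorem, take $Z=[0,D]^d$ and group the scenarios by $E_i(Z)$. Apply Lemma 2 to each group with $\Delta=\sqrt d\,D$ and tolerance $\epsilon/|\mathcal E|$, noting that $b_i(Z)\le2^db_i$ by (B). Add $c_i^\top x$ to the minorant of $Q_i$, and add the cell $\mathbb R^d$ to the dictionary. Each cell contributes $d+1$ basis functions. Proposition 1(i) completes the proof. $\square$

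### A.4. Proof of Theorem 1(ii)

A *box* in $\mathbb R^k$ is a product of $k$ intervals of any type, including points and unbounded intervals.

**Lemma 3.** *Let finitely many boxes $B_s\subseteq\mathbb R^k$ have weights $w_s\ge0$ with total at most $2^\ell\eta$, where $\ell\ge0$ is an integer and $\eta>0$. There are a dictionary of at most $8^k2^\ell(\ell+2)^{k-1}$ boxes and sets $B_s'\subseteq B_s$, each a disjoint union of dictionary boxes, such that*
$$
\sum_sw_s\mathbb 1(u\in B_s\setminus B'_s)\le k(\ell+2)^{k-1}\eta\qquad\text{for all }u\in\mathbb R^k .
$$

*Proof.* Let $I_s$ be the first factor of $B_s$. Let the measure $\mu$ on $\mathbb R$ place mass $w_s$ at each finite endpoint of $I_s$. If an interval meets an open interval $J$ without containing it, then it has an endpoint in $J$. Such intervals thus have total weight at most $\mu(J)$.

Build a tree with root $\mathbb R$. Split each open node $J$ with $\mu(J)>\eta$ at a median, into a singleton leaf and two open intervals of mass at most $\mu(J)/2$. Depth $t$ has at most $2^{t+1}$ nodes, and its open nodes have mass at most $2^{\ell+1-t}\eta$. So all depths are at most $\ell+1$.

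Assign $s$ to the maximal nodes contained in $I_s$. These nodes are disjoint. If $s$ is assigned to a node other than the root, then $I_s$ meets its parent without containing it. The weight assigned to a node of depth $t$ is therefore at most $2^{\ell_t}\eta$, where $\ell_t=\min\{\ell,\ell+2-t\}$.

Suppose that $u_1\in I_s$ lies in no node assigned to $s$. Then the leaf containing $u_1$ is open, and $I_s$ meets it without containing it. For fixed $u_1$, these $s$ have total weight at most $\eta$. The tree has at most $8\cdot2^\ell$ nodes, so this proves the case $k=1$.

For $k>1$, apply induction at each node $J$ to the last $k-1$ factors of the boxes assigned to $J$, and multiply the resulting boxes by $J$. The dictionary has size at most
$$
\sum_{t=0}^{\ell+1}2^{t+1}\cdot8^{k-1}2^{\ell+2-t}(\ell+2)^{k-2}=8^k2^\ell(\ell+2)^{k-1}.
$$
A point $u_1$ lies in at most $\ell+2$ nodes, so the error is at most $\eta+(k-1)(\ell+2)^{k-1}\eta$. $\square$

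We next bound the number of faces. A set $\mathcal H$ of hyperplanes has at most $\sum_J2^{|J|}$ faces, where $J$ ranges over its subsets with independent normals. This follows by induction. Adding a hyperplane $H$ increases the number of faces by at most twice the number of faces of the arrangement induced on $H$, and the independent subsets of that arrangement give distinct independent subsets containing $H$. Since each $J$ lies in a basis, $\mathcal H_i$ has at most $3^db_i$ faces.

Let $u(x):=(a^\top x)_{a\in A}\in\mathbb R^k$. Each face $F$ of $\mathcal H_i$ has the form $\{x:u(x)\in B_{i,F}\}$ for a box $B_{i,F}$. Give this box weight $R_i$. The total weight is at most $3^d\epsilon\Lambda_R$. Choose $\ell$ such that
$$
3^dk(\ell+2)^{k-1}\Lambda_R\le2^\ell\le C\Lambda_R(\log\Lambda_R)^{k-1},
$$
and apply Lemma 3 with $\eta=\epsilon/(k(\ell+2)^{k-1})$. The dictionary has at most $C\Lambda_R(\log\Lambda_R)^{2k-2}$ boxes.

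Let $a_{i,F}$ be the affine function representing $Q_i$ on $F$, and let $\underline Q_i=\min_XQ_i$. Define
$$
h_i(x):=c_i^\top x+\underline Q_i+\sum_F\big(a_{i,F}(x)-\underline Q_i\big)\,\mathbb 1\big(u(x)\in B'_{i,F}\big).
$$
For $x\in X\cap F$, we have $0\le f_i(x)-h_i(x)\le R_i\mathbb 1(u(x)\in B_{i,F}\setminus B'_{i,F})$. Hence $\sum_i(f_i-h_i)\le\epsilon$ on $X$, and Proposition 1(i) applies. $\square$

### A.5. Proof of Theorem 2

*The instance.* The $\ell_\infty$-distance from $x$ to a box $[l,u]$ equals
$$
\min\{z\ge0:\ l_j-z\le x_j\le u_j+z\ \text{ for all }j\}.
$$
This linear program is always feasible, and the box enters only its right-hand side. We use it as the fixed technology.

Let $G$ be the set of centers of the $(Mn)^d$ cubes of side $2\delta$ that tile $X$. Split $G$ by the residues of the grid indices modulo $n$ into $n^d$ classes $G_o$. Each class is a grid of $M^d$ points with spacing $1/M$. For each $o$ and each $S\subseteq G_o$, create a scenario
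$$
f_{o,S}(x):=\frac1N\min\Big\{0,\ \min_{y\in S}\|x-y\|_\infty-\delta\Big\},\qquad N=n^d2^{M^d}.
$$
This has the form (1): before scaling by $1/N$, the integer decision selects either a box $\{y\}$ at cost $-\delta$ or the box $X$ at cost zero. Clearly $L_i\le1/N$ and $R_i\le\delta/N$.

The function $Nf_{o,S}$ is the sum over $y\in S$ of the functions $\min\{0,\|x-y\|_\infty-\delta\}$, whose supports have disjoint interiors. It is therefore described by the hyperplanes
$$
x_j=y_j,\qquad x_j=y_j\pm\delta,\qquad x_j-y_j=\pm(x_l-y_l)\qquad(y\in G_o,\ j\ne l).
$$
Each of $y_j+y_l$ and $y_j-y_l$ takes only $2M-1$ values on $G_o$. Hence $H_i=O(M)$ and $b_i\le C_dM^d$. Every point of $G$ belongs to equally many sets $S$, so every point of $G$ is optimal.

*The lower bound.* Take $h_{o,S}$ from Proposition 1(ii), and let $u_{o,S}\in\mathbb R^G$ be the restriction of $-(N/\delta)h_{o,S}$ to $G$. These vectors and the constants lie in a space $V$ of dimension at most $K(\epsilon)+1$. They satisfy
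$$
u_{o,S}\ge\mathbb 1_S,\qquad\sum_{o,S}(u_{o,S}-\mathbb 1_S)(z)\le N\epsilon/\delta\quad\text{for all }z\in G.
$$
For an arbitrary $S\subseteq G$, put $u_S:=\sum_ou_{o,S\cap G_o}\in V$. Then $u_S\ge\mathbb 1_S$. If $S$ is uniformly random, then
$$
\mathbb E\|u_S-\mathbb 1_S\|_1\le|G|\,2^{-M^d}N\epsilon/\delta=|G|/16 .
$$
By Markov's inequality, at least half of all sets $S$ arise from $\{z:u_S(z)\ge1\}$ by deleting at most $|G|/8$ points.

The sets $\{z:u(z)\ge0\}$ with $u\in V$ have VC dimension at most $\dim V$ (Dudley 1978). Hence there are at most $\sum_{j\le\dim V}\binom{|G|}j$ of them (Sauer 1972). They include the sets $\{u_S\ge1\}$, because $V$ contains the constants. If $\dim V\le|G|/16$, then $|G|\ge16$, and the entropy bound on binomial sums gives
$$
2^{|G|-1}\le\sum_{j\le|G|/16}\binom{|G|}j\cdot\sum_{j\le|G|/8}\binom{|G|}j\le2^{0.34|G|}\,2^{0.55|G|}.
$$
This is false for $|G|\ge16$. Therefore $K(\epsilon)+1>(Mn)^d/16$. $\square$

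### A.6. Proof of Proposition 3

Example 1 has the technology of Section A.5, with boxes $X\cap\{x_j=z_a\}$ and $X$. All points of $G=\{z_1,\dots,z_n\}^d$ are optimal.

Fix a set $Z$ of the cover. As in the proof of Proposition 1(ii), there are affine functions $h_i$ such that $e_i:=f_i-h_i\ge0$ on $Z$ and $\sum_ie_i\le\epsilon$ on $Z\cap G$.

Suppose that $Z\cap G$ contains $d+2$ points with distinct $j$th coordinates. By Radon's theorem, they split into two groups that carry probability measures $\lambda$ and $\mu$ with the same mean. Since $h_i$ is affine,
$$
\mathbb E_\lambda f_i-\mathbb E_\mu f_i=\mathbb E_\lambda e_i-\mathbb E_\mu e_i\le\mathbb E_\lambda e_i .
$$
Sum this over the scenarios $(j,a)$ for which $z_a$ is the $j$th coordinate of a point in the second group. The left side sums to $\delta/N=2\epsilon$, and the right side to at most $\epsilon$. This is a contradiction.

So each coordinate takes at most $d+1$ values on $Z\cap G$. Hence $|Z\cap G|\le(d+1)^d$, while $|G|=n^d$. $\square$

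### A.7. Proof of Theorem 3

In every iteration, $lb\le v^*\le ub$. Since $h_i\le\hat f_i$, we have $\hat f_i+g_i\ge\theta/N$ on $X$.

The number $v_i$ is the least of finitely many infima, one for the constant $U_i$ and one for each $y\in Y_i$. Those for $U_i$ and for $y\in\hat Y_i$ are at least $\theta/N$. So Step 5 adds a new vector for every $i$ in $J:=\{i:v_i<\theta/N\}$.

Because $0\le\hat f_i-f_i\le R_i$ on $X$, we have
$$
lb\ge\theta-\sum_{i\in J}R_i,\qquad ub\le\sum_i\hat f_i(\hat x)\le\theta+\epsilon/2 .
$$
Every iteration that does not stop thus has $\sum_{i\in J}R_i>\epsilon/2$, and in particular $J\neq\emptyset$. Scenario $i$ belongs to $J$ in at most $m_i$ such iterations, which gives both bounds. For $\epsilon=0$, the point $\hat x$ exists because $\sum_i\hat f_i$ is lower semicontinuous and $X$ is compact.

Finally, the description of $f_i$ in Section A.2 also describes $\hat f_i$, with the same $L_i$ under CCR and with no larger $R_i$. Theorem 1 with tolerance $\epsilon/4$ therefore supplies the minorants in Step 1. $\square$

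### A.8. Proof of Theorem 4

We use the weighted cutting lemma (Chazelle and Friedman 1990, Matoušek 1991):

> Given finitely many hyperplanes of total weight $w$ and a number $r\ge1$, the space $\mathbb R^d$ is a union of at most $C_dr^d$ closed, full-dimensional, possibly unbounded simplices, such that the hyperplanes meeting the interior of any one simplex have weight at most $w/r$.

We say that those hyperplanes *cross* the simplex. Every other hyperplane has constant sign on each relatively open face of the simplex. Order all these faces, and assign each point to the first one containing it. This partitions $\mathbb R^d$ into $O(r^d)$ cells, each inside a relatively open face of an associated simplex.

*Part (i).* Consider a cell $Z$ that meets $X$. If no member of $\mathcal H_i$ crosses its simplex, then $f_i$ is affine on $Z\cap X$, and we take $h_i=f_i$ there. Otherwise we take $h_i(x)=c_i^\top x+\inf_{Z\cap X}Q_i$.

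If each member of $\mathcal H_i$ has weight $R_i$, the total error is at most $\sum_iH_iR_i/r$. This gives the first bound.

For the second, give each member of $\mathcal H_i$ weight $L_i$, and let $w=\sum_iH_iL_i$. We may assume $w>0$, since otherwise all $f_i$ are affine. For an integer $r\ge1$, add the hyperplanes $x_j=tD/r$ for $j\in[d]$ and $t=0,\dots,r$, each with weight $w/r$. The total weight is at most $(2d+1)w$.

Apply the cutting lemma with parameter $2(2d+1)r$. Each simplex is crossed by weight at most $w/(2r)$, so no added hyperplane crosses it. Hence $Z\cap X$ has diameter at most $\sqrt d\,D/r$, and the total error is at most $\sqrt d\,Dw/(2r^2)$. Take $r=\lceil(\sqrt d\,Dw/\epsilon)^{1/2}\rceil$.

*Part (ii).* Put $m=n^d$ and $N=m(6dn+1)$, so that $N\epsilon=m/8$. For $a\in\{0,\dots,n-1\}^d$ and $t\in\{0,\dots,6dn\}$, let
$$
f_{a,t}:=-\frac1N\tau_{a,t},\qquad\tau_{a,t}(x):=\max\{0,\ 1-|6a^\top x-t|\}.
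$$
As in Section A.5, this is a CCR instance, built from the distance of $6a^\top x$ to $\{t\}$ or to $[0,6dn]$. The stated bounds on $H_i$, $R_i$ and $L_i$ are immediate. Since $\sum_t\tau_{a,t}=1$ on $X$ for each $a$, every point of $X$ is optimal.

Take $h_{a,t}$ from Proposition 1(ii) and write $-Nh_{a,t}=\tau_{a,t}+e_{a,t}$. Then $e_{a,t}\ge0$, and the functions $e_a:=\sum_te_{a,t}$ satisfy $\sum_ae_a\le m/8$ on $X$. For $z\in\{0,1/n,\dots,(n-1)/n\}^d$, define the $m\times m$ matrices
$$
B_{a,z}:=\sum_t\exp(-2\pi\mathrm it/6)\,(\tau_{a,t}+e_{a,t})(z),\qquad\Phi_{a,z}:=\exp(2\pi\mathrm i\,a^\top z).
$$
The matrix $B$ has rank at most $K(\epsilon)+1$, and the Fourier matrix $\Phi$ has operator norm $\sqrt m$. Wherever $\tau_{a,t}(z)>0$, we have $|a^\top z-t/6|<1/6$. Therefore
$$
\operatorname{Re}(B_{a,z}\Phi_{a,z})\ge\tfrac12-e_a(z),\qquad|B_{a,z}|\le1+e_a(z).
$$
At least half of the rows satisfy $\sum_ze_a(z)\le m/4$. Replace the other rows of $B$ by zero to obtain $B'$. All absolute row and column sums of $B'$ are at most $5m/4$, and hence so is its operator norm. The nuclear norm is at most the rank times the operator norm, so
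$$
\frac{m^2}8\le\operatorname{Re}\sum_{a,z}B'_{a,z}\Phi_{a,z}\le(K(\epsilon)+1)\,\frac{5m}4\,\sqrt m .
$$
Thus $K(\epsilon)+1\ge\sqrt m/10$. $\square$

### A.9. Proof of Theorem 5

We use the sharp fractional Helly theorem (Kalai 1984):

> If a fraction $\alpha$ of the $(d+1)$-element subfamilies of $n'\ge d+1$ convex sets in $\mathbb R^d$ have empty intersection, then some point lies in all but at most $\alpha^{1/(d+1)}n'$ of the sets.

Call such subfamilies *bad*. Since $\binom{n'}{d+1}\ge(n'/(d+1))^{d+1}$, a family with $e$ bad subfamilies has a point that misses at most $(d+1)e^{1/(d+1)}$ of its members.

Let $\tau=\epsilon/(2N)$. Form an indexed family from $d+1$ copies of $X$ and the nonempty sets among
$$
C_{i,y,s}:=\{x\in X:\varphi_i(x,y)\le U_i-s\tau\},\qquad i\in[N],\quad y\in Y_i,\quad s=1,\dots,\lfloor R_i/\tau\rfloor .
$$
It consists of $n\le d+1+\sum_im_iR_i/\tau$ compact convex sets.

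For each bad subfamily $C_0,\dots,C_d$, strictly separate $C_0\times\dots\times C_d$ from the diagonal. This gives vectors $a_j$ with $\sum_ja_j=0$ and $\sum_j\max_{x\in C_j}a_j^\top x<0$. The sets $\{x:a_j^\top x\le\max_{x'\in C_j}a_j^\top x'\}$ contain the respective $C_j$ and have no common point. Collect their bounding hyperplanes for $a_j\ne0$, over all bad subfamilies, with unit weights. Apply the cutting lemma with
$$
r=\max\{1,\ (2(d+1)n/N)^{d+1}\},
$$
and form the partition of Section A.8.

Let $Z$ be a cell that meets $X$. If $Z$ meets every member of a bad subfamily, then one of that subfamily's hyperplanes crosses the simplex of $Z$. Otherwise $Z$ would lie in all the associated halfspaces, which is impossible. So the sets meeting $Z$ have at most $(d+1)n^{d+1}/r$ bad subfamilies. By the fractional Helly theorem and the choice of $r$, some point $x_Z$ misses at most $N$ of these sets. All of them lie in $X$, so we may take $x_Z\in X$.

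Let $x\in Z\cap X$ satisfy $f_i(x)<f_i(x_Z)$, and choose $y$ with $f_i(x)=\varphi_i(x,y)$. Each level $U_i-s\tau$ in $[f_i(x),f_i(x_Z))$ gives a set $C_{i,y,s}$ that contains $x$ and misses $x_Z$. There are at least $(f_i(x_Z)-f_i(x))/\tau-1$ such levels. Taking the supremum over $x$ for each $i$ and summing gives
$$
\sum_i\Big(f_i(x_Z)-\inf_{Z\cap X}f_i\Big)\le\tau(N+N)=\epsilon .
$$
The minorants defined by $h_i:=\inf_{Z\cap X}f_i$ on each cell $Z$ therefore sum to at least $v^*-\epsilon$. There are $O(r^d)$ cells, and $n/N\le d+1+2\sum_im_iR_i/\epsilon$. Proposition 1(i) completes the proof. $\square$
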